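# Quadratic Programs with Intersecting Hollows

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal G$ be obtained from a closed set $\mathcal F\subseteq\mathbb R^n$ by deleting the interiors of $l$ ellipsoids. Yang, Anstreicher and Burer showed that if the ellipsoids lie in $\mathcal F$ and have disjoint interiors, then $l$ linear constraints turn a tight semidefinite-programming (SDP) relaxation over $\mathcal F$ into a tight one over $\mathcal G$. We study the same constraints when each point may be interior to as many as $k$ ellipsoids. Shrink every ellipsoid that overlaps another about its center by the factor $0.618/k$, leave the others unchanged, and assume that the resulting ellipsoids lie in $\mathcal F$. We prove that, if the relaxation over $\mathcal F$ is tight, then the relaxed value over $\mathcal G$ is at least the true optimal value with the shrunken hollows. The case $k=1$ is the original theorem. The factor does not depend on $n$, $l$ or the shapes of the ellipsoids, and it cannot exceed $\tan(\pi/4k)$. For any factor $\kappa/k$ with $\kappa<1$, the relaxation captures at least the fraction $\min\{1,(1-\kappa)/\kappa^2\}$ of the increase in optimal value caused by the shrunken hollows. For every $k\ge2$ this fraction is optimal within a factor of four, and no positive fraction can be guaranteed at $\kappa=1$. The proof rests on a local version of the covering theorems of Bang and Kadets.

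**Keywords** nonconvex quadratic programming · semidefinite programming · convex hull · plank theorem

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 52C17

## 1 Introduction

Let $\mathcal F\subseteq\mathbb R^n$ be nonempty and closed. For $j=1,\dots,l$, let
$$\mathcal E_j:=\{x: h_j(x)\le 0\},\qquad h_j(x):=(x-c_j)^TW_j(x-c_j)-1,\qquad W_j\succ0 .$$
We call these ellipsoids *hollows*, and set $\mathcal H:=\{x:h_j(x)\ge0\ \forall j\}$ and $\mathcal G:=\mathcal F\cap\mathcal H$. For a possibly nonconvex quadratic $q(x):=x^TQx+2b^Tx$, write $v(q,\mathcal F):=\inf\{q(x):x\in\mathcal F\}$, and similarly for other sets.

Relaxations are formed in the variables $(x,X)$. Define
$$Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\qquad \mathcal C(\mathcal F):=\overline{\operatorname{conv}}\{(x,xx^T):x\in\mathcal F\}.$$
A *valid relaxation* of $\mathcal F$ is a convex set $\mathcal R(\mathcal F)\supseteq\mathcal C(\mathcal F)$ on which $Y(x,X)\succeq0$. Its value $v(q,\mathcal R(\mathcal F))$ is the infimum of $Q\bullet X+2b^Tx$ over it, and it is *tight* for $q$ if this value equals $v(q,\mathcal F)$. By linearity, $\mathcal C(\mathcal F)$ is always tight. Each hollow contributes one halfspace,
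$$\mathcal L_j:=\{(x,X):W_j\bullet X-2c_j^TW_jx+c_j^TW_jc_j\ge1\},$$
and we put $\mathcal L(\mathcal H):=\bigcap_j\mathcal L_j$ and $\mathcal R(\mathcal G):=\mathcal R(\mathcal F)\cap\mathcal L(\mathcal H)$.

Yang, Anstreicher and Burer [15] considered a bounded, quadratically constrained $\mathcal F$, with hollows that lie in $\mathcal F$ and have pairwise disjoint interiors. They proved that $\mathcal R(\mathcal G)$ is tight whenever $\mathcal R(\mathcal F)$ is, and that $\mathcal C(\mathcal G)=\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)$. They also showed that both conclusions can fail when two hollows overlap or when one hollow crosses the boundary of $\mathcal F$. We ask how much of their theorem survives in these cases.

A bound on the ratio of optimal values is too much to hope for. On the line, a long chain of short overlapping intervals deletes a large set, while its linear constraints cut off very little. However, if the overlap is limited, gaps open in the chain once each interval is shrunk by a fixed factor. We show that the same happens in every dimension, for hollows of arbitrary shapes and sizes.

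The *overlap number* is the largest number of hollows with a common interior point. A hollow is *isolated* if its interior meets the interior of no other hollow. Given $\rho\in(0,1]^l$, define the *cores* and the corresponding feasible set by
$$\mathcal K_j:=c_j+\rho_j(\mathcal E_j-c_j),\qquad \mathcal G_\rho:=\mathcal F\setminus\bigcup_j\operatorname{int}(\mathcal K_j)\ \supseteq\ \mathcal G .$$
The *load* of $\rho$ is
$$\kappa:=\max\Big\{\sum_{j:\,x\in\operatorname{int}(\mathcal E_j)}\rho_j\ :\ x\text{ is interior to at least two hollows}\Big\},$$
with $\kappa:=0$ if there is no such $x$. We call $\rho$ *admissible* if $\kappa<1$ and every core lies in $\mathcal F$. The hollows themselves need not lie in $\mathcal F$. Finally, let
$$\theta(\kappa):=\min\Big\{1,\frac{1-\kappa}{\kappa^2}\Big\},\qquad \theta(0):=1,\qquad \gamma:=\frac{\sqrt5-1}{2}=0.618\ldots,$$
so that $\theta(\kappa)=1$ exactly when $\kappa\le\gamma$.

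Our main result, Theorem 1, implies the following. If $\rho$ is admissible with load at most $\gamma$, and $\mathcal R(\mathcal F)$ is tight for $q$ with finite value, then
$$v(q,\mathcal G_\rho)\ \le\ v(q,\mathcal R(\mathcal G))\ \le\ v(q,\mathcal G).\tag{1}$$
For the same $\rho$, Corollary 1 gives
$$\mathcal C(\mathcal G)\ \subseteq\ \mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)\ \subseteq\ \mathcal C(\mathcal G_\rho).\tag{2}$$
If the overlap number is $k$, the load condition is met by taking $\rho_j=1$ for isolated hollows and $\rho_j=\gamma/k$ for the others. Under the assumptions of [15] every hollow is isolated, so $\mathcal G_\rho=\mathcal G$, and (1) and (2) become the equalities proved there. For loads between $\gamma$ and $1$, the relaxation still captures the fraction $\theta(\kappa)$ of the difference $v(q,\mathcal G_\rho)-v(q,\mathcal F)$.

Section 3 shows that little room is left. For every $k\ge2$, the factor $\gamma/k$ cannot be raised above $\tan(\pi/4k)<0.83/k$, and $\theta(\kappa)$ is optimal within a factor of four. The threshold $\kappa=1$ is exact, even for relaxations that convexify any fixed number of hollows jointly. We do not determine the best constant in place of $\gamma$.

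The theorem of [15] has been extended in other directions. Joyce and Yang [9] allow any closed $\mathcal F$ and general quadratic constraints, and Kojima, Kim and Arima [11] add constraints to other classes of exact relaxations. Both works require the added constraints to be non-intersecting. Argue, Kılınç-Karzan and Wang [2] study the closely related rank-one generated cones. We treat only ellipsoidal hollows, so our results do not contain those of [9, 11]. When constraints do intersect, polynomial-time algorithms are known for a fixed number of them [6].

The closest approximation result we know is due to Luo, Sidiropoulos, Tseng and Zhang [13]. For minimizing $\|x\|^2$ outside $l$ ellipsoids centered at the origin, they prove that the SDP relaxation has ratio $O(l^2)$ and that this order is tight. In our terms, this is a shrinking factor of order $1/l$ for concentric hollows, where necessarily $k=l$. A factor of order $1/l$ for arbitrary centers can be extracted from Bang's plank theorem [5]. The new features here are the replacement of $l$ by $k$ and the exact threshold.

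The relaxation does not involve $\rho$, so no overlap computation is needed to use it. To certify a guarantee, one can test pairs of hollows by trust-region subproblems, as in [15]. If the interior of $\mathcal E_j$ meets $\Delta_j\ge1$ other interiors, set $\rho_j=\gamma/(1+\Delta_j)$. The resulting load is at most $\gamma$.

Our main tool is a covering theorem for convex sets of bounded overlap. Like the proofs of Bang [5] and Kadets [10], and their refinements [1, 3, 4], it finds an uncovered point by optimizing a quadratic expression in points attached to the sets. Our expression ignores every set that does not contain the current point, and this makes the bound local. Section 4 returns to this connection.

## 2 Representations with Intersecting Hollows

The main theorem does not require $\mathcal R(\mathcal F)$ to be tight. It also shows that, for a given objective, one of the $l$ constraints already suffices.

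**Theorem 1** *Let $\rho$ be admissible with load $\kappa$. Let $\mathcal R(\mathcal F)$ be a valid relaxation, and let $q$ satisfy $v(q,\mathcal R(\mathcal F))>-\infty$. Then there is an index $j$ such that*
$$v(q,\mathcal R(\mathcal F)\cap\mathcal L_j)-v(q,\mathcal R(\mathcal F))\ \ge\ \theta(\kappa)\,\big[v(q,\mathcal G_\rho)-v(q,\mathcal F)\big].\tag{3}$$
*The same inequality therefore holds with $\mathcal R(\mathcal G)$ in place of $\mathcal R(\mathcal F)\cap\mathcal L_j$. In particular, (1) holds if $\mathcal R(\mathcal F)$ is tight for $q$ and $\kappa\le\gamma$.*

The proof needs some geometry. Let $U_1,\dots,U_l$ be nonempty, open, convex, proper subsets of $\mathbb R^n$. Define the depth of $y$ in $U_j$ and the inradius of $U_j$ by
$$d_j(y):=\operatorname{dist}(y,\mathbb R^n\setminus U_j),\qquad r_j:=\sup_y d_j(y).$$

**Lemma 1** *Let $\Omega$ be convex, and let $w_1,\dots,w_l\ge0$ satisfy $\sum_{i:\,y\in U_i}w_i\le a$ for all $y\in\Omega$. Then $f(y):=\sum_i w_id_i(y)^2-a\|y\|^2$ is concave on $\Omega$.*

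*Proof* Each function
$$d_i(y)^2-\|y\|^2=\inf_{z\notin U_i}\big(\|z\|^2-2z^Ty\big)$$
is concave on $\mathbb R^n$. Hence $f$ is a concave function plus a quadratic. Along any segment in $\Omega$, it therefore has one-sided derivatives at interior points, and the right derivative is at most the left one.

Each $U_i$ meets the segment in an interval. So finitely many points divide the segment into open pieces on each of which $J:=\{i:y\in U_i\}$ is constant. On such a piece $d_i=0$ for $i\notin J$, and
$$f(y)=\sum_{i\in J}w_i\big(d_i(y)^2-\|y\|^2\big)-\Big(a-\sum_{i\in J}w_i\Big)\|y\|^2$$
is concave. Since the derivative cannot jump upward at the division points, $f$ is concave on the whole segment. ∎

**Theorem 2** *Let $\rho_1,\dots,\rho_l>0$ and $\kappa<1$ satisfy $\sum_{j:\,y\in U_j}\rho_j\le\kappa$ for all $y\in\mathbb R^n$. Then there is a point $x$ such that*
$$\|x\|^2\le\frac{\kappa}{1-\kappa}\sum_j\rho_jd_j(0)^2\tag{4}$$
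*and*
$$d_j(x)\le(1-\rho_j)\,r_j\qquad(j=1,\dots,l).\tag{5}$$
*If $U_j$ is symmetric about a point $c_j$, then $x\notin c_j+\rho_j(U_j-c_j)$.*

*Proof* Let $x$ be a global minimizer of the continuous, coercive function
$$\Psi(y):=(1-\kappa)\|y\|^2+\sum_j\rho_jd_j(y)^2 .$$
For each $j$, let $z_j$ be a point of $\mathbb R^n\setminus U_j$ nearest to $x$. Thus $z_j=x$ unless $x\in U_j$.

We first prove (4). The quadratic $(1-\kappa)\|y\|^2+\sum_j\rho_j\|y-z_j\|^2$ majorizes $\Psi$ and agrees with it at $x$. So $x$ minimizes this quadratic, which gives
$$(1-\kappa)x=\sum_{j:\,x\in U_j}\rho_j(z_j-x).$$
By the Cauchy–Schwarz inequality, $(1-\kappa)^2\|x\|^2\le\kappa\sum_j\rho_jd_j(x)^2$. Consequently,
$$\sum_j\rho_jd_j(0)^2=\Psi(0)\ \ge\ \Psi(x)\ \ge\ \Big(1-\kappa+\frac{(1-\kappa)^2}{\kappa}\Big)\|x\|^2=\frac{1-\kappa}{\kappa}\|x\|^2 .$$

To prove (5), fix $j$ with $\delta:=d_j(x)>0$, and put $\Theta:=\Psi-\rho_jd_j^2$. At every point of $U_j$, the other sets containing that point have total weight at most $\kappa-\rho_j$. By Lemma 1, the function
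$$\Theta(y)-(1-\rho_j)\|y\|^2=\sum_{i\ne j}\rho_id_i(y)^2-(\kappa-\rho_j)\|y\|^2$$
is concave on $U_j$, so it has a supergradient at $x$. Hence there is a vector $g$ with
$$\Theta(y)\le\Theta(x)+2g^T(y-x)+(1-\rho_j)\|y-x\|^2$$
for all $y\in U_j$, and by continuity for all $y\in\operatorname{cl}(U_j)$. Since $\Psi(y)\ge\Psi(x)$, we obtain
$$\rho_jd_j(y)^2\ \ge\ \rho_j\delta^2-2g^T(y-x)-(1-\rho_j)\|y-x\|^2\qquad\forall\,y\in\operatorname{cl}(U_j).\tag{6}$$
The left side is at most $\rho_j\|y-z_j\|^2$, and this quadratic equals the right side at $y=x$. As $x\in U_j$, the two quadratics have the same gradient at $x$. Thus $g=\rho_j(z_j-x)$, and $\|g\|=\rho_j\delta$.

Set $y^*:=x-g/(1-\rho_j)$ and $s:=\|x-y^*\|=\rho_j\delta/(1-\rho_j)$. Completing the square turns (6) into
$$\rho_jd_j(y)^2\ \ge\ \rho_j\delta^2+(1-\rho_j)\big(s^2-\|y-y^*\|^2\big)\qquad\forall\,y\in\operatorname{cl}(U_j).$$
Let $B$ be the closed ball with center $y^*$ and radius $s$. Then $d_j\ge\delta$ on $B\cap\operatorname{cl}(U_j)$, so $B$ misses the boundary of $U_j$. Because $B$ is connected and contains $x$, it lies in $U_j$, and $d_j\ge\delta$ throughout $B$. Therefore $U_j$ contains the open ball with center $y^*$ and radius $s+\delta=\delta/(1-\rho_j)$. This proves (5).

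Finally, let $U_j$ be symmetric about $c_j$. Then $r_j<\infty$, and by symmetry and convexity $U_j$ contains the open ball of radius $r_j$ about $c_j$. Suppose $x\in c_j+\rho_j(U_j-c_j)$. Since $U_j$ is open, $x\in c_j+\rho'(U_j-c_j)$ for some $0<\rho'<\rho_j$. Convexity gives $x+(1-\rho')(U_j-c_j)\subseteq U_j$. Hence $d_j(x)\ge(1-\rho')r_j$, contradicting (5). ∎

We also use the S-lemma [14]: if $f$ and $h$ are quadratic functions, $h$ is positive somewhere, and $f\ge0$ wherever $h\ge0$, then $f-\mu h\ge0$ on $\mathbb R^n$ for some $\mu\ge0$. The linearization of a nonnegative quadratic is nonnegative whenever $Y(x,X)\succeq0$. Hence
$$Q\bullet X+2b^Tx\ \ge\ \inf\{q(y):h_j(y)\ge0\}\qquad\text{for all }(x,X)\in\mathcal L_j\text{ with }Y(x,X)\succeq0.\tag{7}$$

*Proof of Theorem 1* We begin with a reduction to convex $q$, following the idea of [15]. Let $V:=\bigcup_j\operatorname{int}(\mathcal K_j)$ and $\bar v:=v(q,\mathcal G_\rho)$. The set $V$ is open and bounded, and its closure lies in $\mathcal F$. Thus $\operatorname{bd}(V)\subseteq\mathcal G_\rho$, and $\bar v$ is finite. If $\bar v=v(q,\mathcal F)$, then (3) is trivial, so assume $\bar v>v(q,\mathcal F)$.

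Then $q<\bar v$ somewhere in $V$, so the minimum of $q$ over $\operatorname{cl}(V)$ is attained at some $x^*\in V$. This is an unconstrained local minimizer. Hence $q$ is convex and $x^*$ minimizes it over $\mathbb R^n$. The convex set $D:=\{x:q(x)<\bar v\}$ contains $x^*$ and misses $\operatorname{bd}(V)$, so $D\subseteq V$. In particular, $D$ is bounded and $Q\succ0$.

An invertible affine change of variables preserves cores and loads, and acts on $Y(x,X)$ by congruence. Adding a constant to $q$ does not affect (3). We may therefore assume $q(x)=\|x\|^2$. Then $v(q,\mathcal F)=v(q,\mathcal R(\mathcal F))=0$, and $D$ is the open ball of radius $\sqrt{\bar v}$ about the origin. Let $U_j:=\operatorname{int}(\mathcal E_j)$ and $\tau:=\max_jd_j(0)$. We claim that
$$\tau^2\ge\theta(\kappa)\,\bar v.\tag{8}$$

Suppose first that $D$ meets the interior of an isolated hollow. Since $D$ is connected and is covered by the open sets $U_j$, it lies in that interior. Thus $\tau^2\ge\bar v$.

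Otherwise, $D$ is covered by the open cores of the non-isolated hollows. Each such hollow shares an interior point with another, so its weight $\rho_j$ is at most $\kappa$. The non-isolated hollows therefore satisfy the hypothesis of Theorem 2 at every point, including points interior to only one of them. The theorem yields a point $x$ in none of their open cores, with
$$\|x\|^2\le\frac{\kappa}{1-\kappa}\sum_{\substack{j\text{ non-isolated}\\ 0\in U_j}}\rho_j\tau^2\le\frac{\kappa^2}{1-\kappa}\,\tau^2 .$$
Since $x\notin D$, we have $\|x\|^2\ge\bar v$, and (8) follows.

Choose $j$ with $d_j(0)=\tau$. Then $\|y\|^2\ge\tau^2$ whenever $h_j(y)\ge0$. By (7) and (8), $v(q,\mathcal R(\mathcal F)\cap\mathcal L_j)\ge\theta(\kappa)\bar v$, which is (3). The remaining assertions hold because $\mathcal R(\mathcal G)\subseteq\mathcal R(\mathcal F)\cap\mathcal L_j$ and because $\mathcal R(\mathcal G)$ contains $(x,xx^T)$ for every $x\in\mathcal G$. ∎

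Separation converts Theorem 1 into a statement about convex hulls.

**Corollary 1** *Let $\rho$ be admissible with load $\kappa$, and let $\theta:=\theta(\kappa)$. Then*
$$\mathcal C(\mathcal G)\ \subseteq\ \mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)\ \subseteq\ \operatorname{cl}\big(\theta\,\mathcal C(\mathcal G_\rho)+(1-\theta)\,\mathcal C(\mathcal F)\big).$$
*In particular, (2) holds if $\kappa\le\gamma$.*

*Proof* The first inclusion is clear. Denote the right-hand set by $\mathcal D$. It is closed and convex, and it contains $\mathcal C(\mathcal G_\rho)$. If some $(\bar x,\bar X)\in\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)$ lies outside $\mathcal D$, then there is a $q$ with $Q\bullet\bar X+2b^T\bar x<v(q,\mathcal D)$. It follows that $v(q,\mathcal G_\rho)$ is finite. So is $v(q,\mathcal F)$, because $\mathcal F\setminus\mathcal G_\rho$ is bounded. Theorem 1 with $\mathcal R(\mathcal F)=\mathcal C(\mathcal F)$ now gives
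$$Q\bullet\bar X+2b^T\bar x\ \ge\ \theta\,v(q,\mathcal G_\rho)+(1-\theta)\,v(q,\mathcal F)=v(q,\mathcal D),$$
a contradiction. ∎

For compact $\mathcal F$ the closure is unnecessary. Every point of $\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H)$ is then the pair of first and second moments of a distribution on $\mathcal F$ that avoids all open cores with probability at least $\theta(\kappa)$.

The proof of Theorem 2 minimizes a nonconvex function, so it does not directly give an efficient algorithm. At the cost of a smaller constant, a suitable point can be found by Gaussian rounding, in the spirit of [13]. We use the dilation inequality of Lovász and Simonovits [12] and Guédon [8]; see also [7]. It states that for a log-concave probability measure $\mu$ on $\mathbb R^n$, an open convex set $B=-B$, and $t\ge1$,
$$1-\mu(tB)\le(1-\mu(B))^{(t+1)/2}.\tag{9}$$

**Proposition 1** *Let $\rho$ be admissible with load $\kappa\le1/100$, and let $x^*$ minimize $q$ over $\mathcal F$. Suppose $(\bar x,\bar X)\in\mathcal L(\mathcal H)$, $Y(\bar x,\bar X)\succeq0$, and $\bar z:=Q\bullet\bar X+2b^T\bar x\ge q(x^*)$. Given $x^*$ and $(\bar x,\bar X)$, one can find, with probability at least $1/8$, a point of $\mathcal G_\rho$ with objective value at most $\bar z$. This takes at most one trust-region subproblem, or one Gaussian sample and the intersection of a segment with the cores.*

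*Proof* If $x^*\in\mathcal G_\rho$, return it. Otherwise $x^*$ is interior to some core $\mathcal K_j\subseteq\mathcal F$, so $q$ is convex and $x^*$ is a global minimizer. If $\mathcal E_j$ is isolated, minimize $q$ over $\operatorname{bd}(\mathcal K_j)\subseteq\mathcal G_\rho$. By convexity, this also minimizes $q$ outside $\operatorname{int}(\mathcal K_j)$, so the value is at most $\bar z$ by (7).

In the remaining case $x^*$ lies in $V'$, the union of the open cores of the non-isolated hollows. Put $\Sigma:=\bar X-\bar x\bar x^T\succeq0$ and $\xi:=\bar x+\eta$, where $\eta\sim N(0,\Sigma/2)$. Markov's inequality gives $\eta^TQ\eta\le Q\bullet\Sigma$ with probability at least $1/2$. By the symmetry of $\eta$, with probability at least $1/4$ this holds together with $\nabla q(\bar x)^T\eta\le0$. In that event $q(\xi)\le q(\bar x)+Q\bullet\Sigma=\bar z$.

Fix a non-isolated hollow $\mathcal E_i$, and let $m:=\bar x-c_i$ and $S:=(\xi-c_i)^TW_i(\xi-c_i)$. The constraint $\mathcal L_i$ reads $m^TW_im+W_i\bullet\Sigma\ge1$, so $\mathbb ES\ge1/2$. With $C:=\Sigma/2$,
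$$\operatorname{Var}S=2\operatorname{tr}\big((W_iC)^2\big)+4m^TW_iCW_im\le2(\mathbb ES)^2 .$$
Cantelli's inequality gives
$$p:=\mathbb P(S<1/8)\le\mathbb P(S\le\mathbb ES/4)\le\frac{2}{2+9/16}=\frac{32}{41}.$$
In this range $-\ln(1-p)\le2p$. Apply (9) to the law of $\xi-c_i$, with $B=\{y:y^TW_iy<\rho_i^2\}$ and $t=1/(\sqrt8\rho_i)$. This yields
$$\mathbb P\big(\xi\in\operatorname{int}(\mathcal K_i)\big)\le\frac{-2\ln(1-p)}{t+1}\le4\sqrt8\,\rho_i\,p\le12\,\rho_i\,\mathbb P\big(\xi\in\operatorname{int}(\mathcal E_i)\big).$$
Summing over the non-isolated hollows gives $\mathbb P(\xi\in V')\le12\kappa$.

Thus $\xi\notin V'$ and $q(\xi)\le\bar z$ with probability at least $1/4-12/100>1/8$. In that event, return the first point outside $V'$ on the segment from $x^*$ to $\xi$. It lies in the core of a non-isolated hollow, hence in $\mathcal F$ and outside the interior of every isolated hollow. So it belongs to $\mathcal G_\rho$, and by convexity its value is at most $q(\xi)$. ∎

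## 3 Counterexamples

One family of examples limits all the constants above. Its hollows are balls contained in $\mathcal F$, and it exists in every dimension.

**Theorem 3** *Let $n\ge1$, $k\ge2$, $0<u<\pi/2$, and $\tan(u/k)/\tan u<\sigma\le1$. Let $\mathcal F$ be the unit ball. There are finitely many balls in $\mathcal F$, with overlap number at most $k$, and a convex $q$ such that, for $\rho=(\sigma,\dots,\sigma)$,*
$$v(q,\mathcal F)=0,\qquad v(q,\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H))\le\sin^2u,\qquad v(q,\mathcal G_\rho)>\cos^2u .$$

*Proof* Let $\alpha:=u/k$ and $\phi_j:=2j\alpha$, where $j$ runs over the integers with $|\phi_j|<\pi/2$. Let $\mathcal E_j$ be the ball with center $(\cos u\sin\phi_j)e_1$ and radius $\sin u\cos\phi_j$. The norm of the center plus the radius is $\sin(|\phi_j|+u)\le1$, so $\mathcal E_j\subseteq\mathcal F$.

If $x\in\operatorname{int}(\mathcal E_j)$, then $x_1=\sin\psi$ with $|\psi|<\pi/2$, and
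$$\sin(\phi_j-u)<\sin\psi<\sin(\phi_j+u).$$
Since the sine is increasing on $[-\pi/2,\pi/2]$, this rules out both $\psi\ge\phi_j+u$ and $\psi\le\phi_j-u$. So $|\psi-\phi_j|<k\alpha$, which holds for at most $k$ indices $j$.

After scaling about its center by $\tan\alpha/\tan u$, the ball $\mathcal E_j$ meets the first axis in the interval with endpoints
$$\cos u\,(\sin\phi_j\pm\tan\alpha\cos\phi_j)=\frac{\cos u}{\cos\alpha}\sin(\phi_j\pm\alpha).$$
Consecutive intervals share an endpoint. For the largest index $j$ we have $|\phi_j+\alpha-\pi/2|\le\alpha$, so $\sin(\phi_j+\alpha)\ge\cos\alpha$. By symmetry, the intervals cover $[-\cos u,\cos u]$. Since $\sigma>\tan\alpha/\tan u$, the open cores cover this segment of the axis.

Take $q(x):=x_1^2+M(x_2^2+\dots+x_n^2)$. For large $M$, the open cores cover $\{x:q(x)\le\cos^2u\}$. As $\mathcal G_\rho$ is compact, $v(q,\mathcal G_\rho)>\cos^2u$.

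Finally, $(0,\sin^2u\;e_1e_1^T)$ is the average of the lifts of the two points $\pm(\sin u)e_1$, so it lies in $\mathcal C(\mathcal F)$. It lies in every $\mathcal L_j$ because
$$\sin^2u+\cos^2u\sin^2\phi_j-\sin^2u\cos^2\phi_j=\sin^2\phi_j\ge0 .$$
Its objective value is $\sin^2u$. ∎

Let $\theta^*(k,\sigma)$ be the largest $\theta\in[0,1]$ such that
$$v(q,\mathcal C(\mathcal F)\cap\mathcal L(\mathcal H))-v(q,\mathcal F)\ \ge\ \theta\,\big[v(q,\mathcal G_\rho)-v(q,\mathcal F)\big]$$
for $\rho=(\sigma,\dots,\sigma)$, for every $q$, every compact $\mathcal F$, and all hollows in $\mathcal F$ with overlap number at most $k$. Leaving isolated hollows unshrunk would only increase $v(q,\mathcal G_\rho)$, so the upper bounds below cover that convention too.

**Corollary 2** *Let $k\ge2$, $0<\sigma\le1$ and $\kappa:=k\sigma$.*

*(a) $\theta^*(k,\sigma)=1$ if $\sigma\le\gamma/k$, and $\theta^*(k,\sigma)<1$ if $\sigma>\tan(\pi/4k)$.*

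*(b) If $\kappa<1$, then $\theta(\kappa)\le\theta^*(k,\sigma)\le4\,\theta(\kappa)$.*

*(c) If $\kappa\ge1$, then $\theta^*(k,\sigma)=0$.*

*Proof* The lower bounds follow from Theorem 1, since the load is at most $\kappa$. Theorem 3 gives $\theta^*<\tan^2u$ whenever $\sigma>\tan(u/k)/\tan u$. Taking $u=\pi/4$ proves (a).

For (b) and (c), put $s:=\tan^2(u/2)\in(0,1)$. Convexity of the tangent gives
$$\frac{k\tan(u/k)}{\tan u}\le\frac{2\tan(u/2)}{\tan u}=1-s .$$
So Theorem 3 applies whenever $s>1-\kappa$, and yields $\theta^*<\tan^2u=4s/(1-s)^2$. Let $s\downarrow1-\kappa$ for (b), and $s\downarrow0$ for (c). ∎

The failure at $\kappa=1$ persists for much stronger relaxations.

**Counterexample 1** Fix $t\ge1$, and consider
$$\mathcal R_t:=\bigcap_{|J|\le t}\mathcal C\Big(\mathcal F\setminus\bigcup_{j\in J}\operatorname{int}(\mathcal E_j)\Big),$$
which convexifies every group of $t$ hollows exactly. Take the instance of Theorem 3 with $\sigma\ge1/k$ and $\varepsilon:=3t\sin u<1$. Each hollow has diameter at most $2\sin u$. Hence, for $|J|\le t$, there is an $a\in[0,\varepsilon]$ such that neither of the points $\pm ae_1$ lies in a hollow indexed by $J$. The points $\pm e_1$ are interior to no hollow. Averaging the lifts of these four points with suitable weights gives $(0,\varepsilon^2e_1e_1^T)$, which therefore lies in $\mathcal R_t$. As $u\to0$, we get $v(q,\mathcal R_t)\to0=v(q,\mathcal F)$, while $v(q,\mathcal G_\rho)>\cos^2u\to1$.

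For the single-constraint inequality (3), the constant $\gamma$ is even closer to optimal.

**Counterexample 2** Let $\mathcal F=[-2,2]$, $\mathcal E_1=[-2,1]$, $\mathcal E_2=[-1,2]$ and $q(x)=x^2$. If $\rho_1=\rho_2>1/3$, the open cores cover $[-1,1]$, so $v(q,\mathcal G_\rho)>1$. However, $v(q,\mathcal C(\mathcal F)\cap\mathcal L_j)\le1$ for $j=1,2$. So (3) cannot hold in general with coefficient $1$ at any load above $2/3$.

## 4 A Local Plank Theorem

Bang [5] proved that planks covering a ball have total width at least its diameter. Kadets [10] extended this to convex bodies, with inradii in place of half-widths. These theorems sum over all members of the covering. Theorem 2 gives a version that sums only over the sets through each point.

**Corollary 3** *Let $U_1,\dots,U_l\subsetneq\mathbb R^n$ be nonempty open convex sets, with $U_j$ symmetric about $c_j$. Let $\rho_j>0$ satisfy $\sum_{j:\,y\in U_j}\rho_j\le\gamma$ for all $y$. If the sets $c_j+\rho_j(U_j-c_j)$ cover a closed ball, then one of the $U_j$ contains that ball. The statement is false if $\gamma$ is replaced by any number greater than $2/3$.*

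*Proof* We may assume that the ball is the unit ball. If no $U_j$ contains it, then $d_j(0)\le1$ for all $j$. Theorem 2 gives an uncovered point with $\|x\|^2\le\gamma^2/(1-\gamma)=1$, a contradiction. The last assertion follows from Counterexample 2. ∎

Theorem 2 also contains Kadets' theorem for finite coverings in $\mathbb R^n$. Suppose that nonempty open convex sets $A_1,\dots,A_l$, with finite inradii $a_j$, cover the closed unit ball. Let $a:=\sum_ja_j$ and $R>a$. Let $U_j$ be the open $(R-a_j)$-neighborhood of $A_j$, which has inradius $R$. Apply Theorem 2 with $\rho_j:=a_j/R$ and $\kappa:=a/R$.

Every point of $A_j$ has depth greater than $R-a_j=(1-\rho_j)R$ in $U_j$. By (5), the point $x$ lies in no $A_j$, so $\|x\|>1$. Since $d_j(0)\le R$, inequality (4) gives
$$1<\|x\|^2\le\frac{a^2}{1-a/R}.$$
Letting $R\to\infty$ yields $a\ge1$, which is Kadets' inequality with its sharp constant.

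## References

1. Ambrus, G.: A generalization of Bang's lemma. arXiv:2201.08823 (2022)
2. Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one-generated cones. Math. Oper. Res. 48, 100–126 (2023)
3. Balitskiy, A.: A multi-plank generalization of the Bang and Kadets inequalities. Israel J. Math. 245, 209–230 (2021)
4. Ball, K.: The plank problem for symmetric bodies. Invent. Math. 104, 535–543 (1991)
5. Bang, T.: A solution of the "plank problem". Proc. Amer. Math. Soc. 2, 990–993 (1951)
6. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. 26, 488–498 (2016)
7. Fradelizi, M.: Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. Electron. J. Probab. 14, 2068–2090 (2009)
8. Guédon, O.: Kahane–Khinchine type inequalities for negative exponent. Mathematika 46, 165–173 (1999)
9. Joyce, A., Yang, B.: Convex hull results on quadratic programs with non-intersecting constraints. Math. Program. 205, 539–558 (2024)
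10. Kadets, V.: Coverings by convex bodies and inscribed balls. Proc. Amer. Math. Soc. 133, 1491–1495 (2005)
11. Kojima, M., Kim, S., Arima, N.: Extending exact convex relaxations of quadratically constrained quadratic programs. arXiv:2504.03204 (2025)
12. Lovász, L., Simonovits, M.: Random walks in a convex body and an improved volume algorithm. Random Structures Algorithms 4, 359–412 (1993)
13. Luo, Z.-Q., Sidiropoulos, N.D., Tseng, P., Zhang, S.: Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J. Optim. 18, 1–28 (2007)
14. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. 49, 371–418 (2007)
15. Yang, B., Anstreicher, K., Burer, S.: Quadratic programs with hollows. Math. Program. 170, 541–553 (2018)
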